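# Near-Minimax Dynamic Transfer Learning on Graphs for Every Hypothesis Class: Unlabeled Nodes Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic transfer learning on graphs, a label-rich source graph and a label-scarce target graph evolve for $T$ timestamps, and a classifier is judged on the target at time $T+1$. Wang et al. (2024) bound its error by historical empirical errors, a Rademacher complexity, and $T$ times a $p$-Wasserstein discrepancy. We ask what the best possible bound is. We answer this, up to logarithmic factors in the graph size, for every hypothesis class, every metric on node representations and every $p\ge1$, with no dependence on dimension. The answer is a Rademacher complexity of loss *increments* between nodes, discounted by a shortest-path distance through the unlabeled nodes. Our estimator needs neither a Lipschitz assumption nor knowledge of the discrepancy, and for binary labels we prove matching lower bounds class by class. Finally, we show that the unlabeled nodes are indispensable. On an explicit problem our excess error is $\tilde O(T^{-1/3})$, while every procedure trained only on labeled nodes has excess error at least $2/5$.

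## 1. Introduction

Labels on an evolving graph are expensive and soon become stale. A learner therefore has to combine a few recent target labels with older target labels and with the plentiful labels of a related source graph. The graphs themselves are usually observed in full.

Wang et al. (2024) formalized this problem and proved the generalization bound behind their EvoluNet architecture. Its discrepancy term grows linearly with $T$. That growth can be removed by weighting past samples (Mohri & Muñoz Medina, 2012), even when the drift is unknown (Mazzetto & Upfal, 2023a). These bounds still charge the complexity of the whole class to the labels they use, and their complexity terms gain nothing from the unlabeled nodes. We therefore ask: *for a given hypothesis class, how accurately can the error at time $T+1$ be determined from everything the learner sees?*

There are three obstacles. *C1. Complexity:* a Lipschitz constant and a Rademacher complexity do not record whether the complex part of a class is also the part that drifts quickly. *C2. Geometry:* node representations have very high dimension, and the usual passage from $W_p$ to $W_1$ discards the benefit of $p>1$. *C3. Optimality:* a lower bound for one hard class says little about the class in use.

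We address C1 and C2 with a *dynamic increment complexity* $\Phi_p$, which is defined on the observed nodes and bounds the generalization error up to logarithms (Theorem 1). For C3, we show that $\Phi_p$ is also a lower bound for every class (Theorem 2). We then prove that no procedure restricted to labeled nodes can attain $\Phi_p$ in general (Theorem 3).

## 2. Preliminary

This section fixes the setting and recalls the bound to be improved. Table 1 lists the main symbols. We write $Pg=\int g\,dP$ and $\operatorname{osc}g=\max g-\min g$. The $\sigma_i$ are independent uniform signs, and $C$ denotes universal constants.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $P_t$, $n_t$ | node distribution and number of labels at lag $t$ |
| $N=\sum_t n_t\ge 1$ | total number of labels |
| $S$, $M$ | observed representations paired with both labels, and the size of $S$ |
| $\Delta$ | bound on the one-step $W_p$ discrepancy |
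| $\ell$, $\Lambda$ | $1+\lceil\log_2N\rceil$ and $\log(eMN)$ |

**Dynamic graphs.** Each node has a representation $x\in\mathcal X$, such as its Weisfeiler–Lehman subtree, and a label $y\in\{\pm1\}$. For $z=(x,y)$ let $\bar z=(x,-y)$. Let $d$ be any metric on $\mathcal X\times\{\pm1\}$ with $d(\bar z,\bar z')=d(z,z')$, for example the Euclidean one.

We index the snapshots by a *lag* $t\in\{0,\dots,2T\}$. The graph $\mathcal G_{tgt}^{(i)}$ has lag $T+1-i$, and $\mathcal G_{src}^{(i)}$ has lag $T+i$. Consecutive lags are exactly the pairs compared in the dynamic Wasserstein distance of Wang et al. Let $P_t$ be the law of $(x,y)$ at a uniformly random node of snapshot $t$.

**Assumption 1 (Discrepancy).** For some $p\in[1,\infty)$ and $\Delta>0$, we have $W_p(P_t,P_{t+1})\le\Delta$ for all $t<2T$.

**Assumption 2 (Labeling).** In snapshot $t$, $n_t\ge0$ nodes are drawn uniformly at random and labeled. All draws are independent.

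The graphs and labels are otherwise arbitrary, so no independence between neighboring nodes is assumed. For a class $\mathcal H$ and a bounded loss $\mathcal L$, the target error is $\epsilon_{tgt}^{(T+1)}(h)=\mathbb E_{P_0}\mathcal L(h(x),y)$. We split the loss as

$$\mathcal L(h(x),y)=e_h(x)+f_h(x,y),\qquad f_h(x,y)=\tfrac12\big[\mathcal L(h(x),y)-\mathcal L(h(x),-y)\big].$$

The unlabeled graph determines $P_0e_h$, so only the class $\mathcal F=\{f_h:h\in\mathcal H\}$ matters. Note that $f_h(\bar z)=-f_h(z)$.

**The bound of Wang et al.** Suppose that the classifiers are $R$-Lipschitz, the loss is $\rho$-Lipschitz in each argument, and $\mathcal H$ has Rademacher complexity at most $B/\sqrt m$ on any $m$ points. We call these the *Lipschitz conditions*. With $\tilde n$ the smallest sample size, Theorem 1 of Wang et al. (2024) states

$$\epsilon_{tgt}^{(T+1)}(h)\le\frac12\min_{i\le T}\big(\hat\epsilon_{src}^{(i)}(h)+\hat\epsilon_{tgt}^{(i)}(h)\big)+\frac{3T}2\tilde W_p+\tilde\Re(\mathcal H_{\mathcal L})+O\Big(\frac{\rho B+\sqrt{\log(1/\delta)}}{\sqrt{\tilde n}}\Big).\tag{1}$$

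Their proof uses the graph discrepancy of Wu et al. (2023) as an upper bound on $W_p$ between snapshots. We read it the same way, so that $\tilde W_p=\rho\sqrt{R^2+1}\,\Delta$.

**Problem definition.** As in the problem posed by Wang et al., all graphs are available to the learner.

**Problem 1.**
**Given:** for each snapshot, (i) the multiset of its node representations and (ii) its $n_t$ labeled pairs $(x,y)$.
**Find:** an estimate of $\epsilon_{tgt}^{(T+1)}(h)$ that is accurate for all $h\in\mathcal H$, and a hypothesis with nearly minimal error.

## 3. Model

We first define the complexity measure and state the bound, and then describe the estimator. All proofs are in Appendix A.

### 3.1. Theoretical Analysis

Let $X$ be the finite set of observed representations, $S=X\times\{\pm1\}$ and $M=|S|$. The first definition measures how long $W_p$ drift takes to carry mass from one point to another.

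**Definition 1 (Chain Distance).** Set $D(z,z)=0$. For distinct $z,z'\in S$, set

$$D(z,z')=\min_{z=z_0,z_1,\dots,z_L=z'\text{ in }S}\ \sum_{l=1}^L\max\Big\{1,\Big(\frac{d(z_{l-1},z_l)}{\Delta}\Big)^p\Big\}.$$

This is a metric, and $D\ge\max\{1,d/\Delta\}$ on distinct points.

**Lemma 1 (Error Difference across Lags).** If $u:S\to\mathbb R$ is $\lambda$-Lipschitz for $D$, then $|P_tu-P_0u|\le2\lambda t$.

Let $w$ range over probability vectors on the lags with $n_t>0$. Its mean lag is $a(w)=\sum_t tw_t$, and its noise level is $v(w)=(\sum_tw_t^2/n_t)^{1/2}$. For real $m,s\ge1$, put

$$\beta_m(s)=\min\Big\{1,\ \min_w\Big(\frac{a(w)}s+\sqrt m\,v(w)\Big)\Big\}.\tag{2}$$

**Definition 2 (Dynamic Increment Complexity).**

$$\Phi_p(\mathcal F,S)=\max_{m\in\{1,\dots,N\}}\ \max_{\substack{z_i\ne z_i'\in S\\ i=1,\dots,m}}\ \mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\sigma_i\,\beta_m\big(D(z_i,z_i')\big)\big(f(z_i)-f(z_i')\big)\Big|.$$

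Given $\Delta$, this quantity depends on no label values. It is tied to the seminorms

$$\|g\|_{[m]}=\max_{z\neq z'\in S}\beta_m(D(z,z'))\,|g(z)-g(z')|.$$

The next lemma shows that these seminorms govern the estimation of a single function.

**Lemma 2 (One Function).** For every $g:S\to\mathbb R$ and $q\ge1$, there is a statistic $\hat E_q(g)$ such that $|\hat E_q(g)-P_0g|\le4\ell\|g\|_{[q]}$ with probability at least $1-2\ell e^{-2q}$.

Definition 2 controls the size of $\mathcal F$ in the same seminorms.

**Lemma 3 (Nets).** For each integer $1\le m\le N$, there is $\mathcal F_m\subseteq\mathcal F$ with $\log|\mathcal F_m|\le C_0m\Lambda^2$ such that every $f\in\mathcal F$ lies within $16\Phi_p(\mathcal F,S)$ of $\mathcal F_m$ in $\|\cdot\|_{[m]}$. Here $C_0\ge1$ is universal.

Together, the two lemmas give the main result.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\delta\in(0,1)$ there is an estimator $\tilde\epsilon$, not depending on $\Delta$, such that with probability at least $1-\delta$, for all $h\in\mathcal H$,*

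$$\big|\epsilon_{tgt}^{(T+1)}(h)-\tilde\epsilon(h)\big|\le C\ell^2\big(\Lambda+\sqrt{\log(1/\delta)}\big)\,\Phi_p(\mathcal F,S).\tag{3}$$

*The same guarantee holds for estimating $P_0f$ over any uniformly bounded class $\mathcal F$ on $S$.*

To make (3) explicit, let $\psi(A,B)=\min_w\{Aa(w)+Bv(w)\}$.

**Corollary 1.** *Partition the ordered pairs of distinct points of $S$ into families $E_1,\dots,E_k$. Suppose that for each $j$:*

- *$|f(z)-f(z')|\le A_jD(z,z')$ for all $f\in\mathcal F$ and $(z,z')\in E_j$;*
- *$\mathbb E\sup_f|\sum_{i\le m}\sigma_i(f(z_i)-f(z_i'))|\le B_j\sqrt m$ for any $m\le N$ pairs from $E_j$, with repetitions allowed.*

*Then $\Phi_p(\mathcal F,S)\le\sum_j\psi(A_j,B_j)$. If every historical target snapshot has at least $n_{tgt}$ labels and every source snapshot at least $n_{src}$, then*

$$\psi(A,B)\le\min\Big\{A+2\Big(\frac{AB^2}{n_{tgt}}\Big)^{1/3}+\frac B{\sqrt{Tn_{tgt}}},\ \ 2TA+\frac B{\sqrt{Tn_{src}}}\Big\}.\tag{4}$$

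*Under the Lipschitz conditions, every family admits $A=\tilde W_p$ and $B_*=2\rho(2B+1)$.*

**Remarks:** Theorem 1 improves on (1) and on the weighted bounds in the following ways.

- **No accumulation over time.** The lags of $\mathcal G^{(i)}_{src}$ and $\mathcal G^{(i)}_{tgt}$ average to $T+\frac12$. Up to sampling error, the right side of (1) therefore exceeds the true error by at least $\frac{T-1}2\tilde W_p$ on every input. In contrast, a single family gives $\Phi_p\le\psi(\tilde W_p,B_*)$, and the first bound in (4) does not grow with $T$. This special case is the known rate for optimal weighting (Mohri & Muñoz Medina, 2012). The further gains come from using several families.
- **Target labels pay only for local complexity, and $p$ matters.** Suppose that the Lipschitz conditions hold and $S$ splits into clusters at mutual distance at least $\gamma$. Pairs in different clusters have $D\ge(\gamma/\Delta)^p$ and increments at most $2\rho$. If the pairs within clusters have constant $B_{in}$, then
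$$\Phi_p\le4\rho T(\Delta/\gamma)^p+\frac{B_*}{\sqrt{Tn_{src}}}+\psi(\tilde W_p,B_{in}).$$
The full complexity $B_*$ is charged to the source labels, at a drift cost of order $T\Delta^p$ in place of $T\Delta$.
- **Fewer assumptions.** Theorem 1 needs no Lipschitz condition, and its proof applies to any finite label set if $\mathcal F$ is taken to be the loss class. Its only probabilistic input is Hoeffding's inequality for fixed functions. It therefore survives arbitrary dependence between the labeled samples of different snapshots, by Hölder's inequality, if $v(w)$ is replaced by $\sum_tw_t/\sqrt{n_t}$.

Two upper confidence bounds can be combined by taking their minimum. Hence the logarithms in (3) need not be paid when an earlier bound happens to be smaller.

### 3.2. The Estimation Framework

The estimator has three modules. The first two take $\Delta$ as known, and the third removes this requirement.

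**M1. Splitting a Function along the Chain Distance.** Fix $g$ and $q$. Constant functions need no estimation, so by scaling assume $\|g\|_{[q]}=1$. Put $\omega=1/\beta_q$ and

$$g^s(z)=\min_{z'\in S}\Big\{g(z')+\frac{\omega(s)}sD(z,z')\Big\}.$$

Set $s_0=1$. While some $s$ satisfies $\omega(s)=2\omega(s_j)$, let $s_{j+1}$ be such an $s$. Let $s_k$ be the last value obtained. Define $u_j=g^{s_j}-g^{s_{j+1}}$ for $j<k$, and $u_k=g^{s_k}$. Let $w^j$ attain the inner minimum in (2) for $\beta_q(s_j)$. With $\hat P_t$ the empirical law of the labeled nodes at lag $t$, set

$$\hat E_q(g)=\sum_{j=0}^k\sum_tw^j_t\,\hat P_tu_j.$$

**M2. Chaining over the Observed Nodes.** For $0\le k<\ell$, put $m_k=\min\{2^k,N\}$. Let $\pi_0f=0$. For $k\ge1$, let $\pi_kf$ be a point of $\mathcal F_{m_k}$ nearest to $f$ in $\|\cdot\|_{[m_k]}$. Put $\Gamma=C_0\Lambda^2+\log(2\ell^2/\delta)$ and fix $z_*\in S$. The estimate is

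$$\tilde\epsilon_\Delta(h)=P_0e_h+\sum_{k=1}^{\ell-1}\hat E_{m_k\Gamma}(\pi_kf_h-\pi_{k-1}f_h)+(f_h-\pi_{\ell-1}f_h)(z_*).$$

Appendix A.2 shows that its error is at most $\Xi\,\Phi_p(\mathcal F,S)$, where $\Xi=16+128\ell^2\sqrt{2\Gamma}$.

**M3. Adapting to the Discrepancy.** Let $\phi=\sup_f\operatorname{osc}f$, and write $\Phi(\Delta')$ for the complexity computed with $\Delta'$ in place of $\Delta$. For $0\le j<\ell$, let $\Delta_j$ be the largest $\Delta'\in(0,\operatorname{diam}_dS]$ with $\Phi(\Delta')\le2^{-j}\phi$, if one exists. Run M2 with each $\Delta_j$ and failure probability $\delta/\ell$. Let $I_j(h)$ be the closed interval with center $\tilde\epsilon_{\Delta_j}(h)$ and radius $\Xi2^{-j}\phi$. Output as $\tilde\epsilon(h)$ the midpoint of $I_0(h)\cap\dots\cap I_j(h)$, for the largest $j$ such that this intersection is defined and nonempty.

## 4. Evaluation

We assess the estimator through lower bounds. Section 4.1 compares it with all procedures, and Section 4.2 removes the unlabeled nodes.

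### 4.1. Effectiveness

Call a sequence of snapshots *admissible* if it satisfies Assumption 1. In the lower bounds, any finite multiset of labeled representations counts as a snapshot. For subtree representations, one may take disjoint rooted graphs whose roots are the nodes to be classified.

**Theorem 2.** *Fix $\mathcal H,\mathcal L,d,p,\Delta,(n_t)$ and any finite $S=X\times\{\pm1\}$. Consider admissible sequences supported in $S$ with at most $V_0=240\,TN^2\log(2eN)$ nodes per snapshot.*

*(a) For every estimator $\tilde\epsilon$, there is such a sequence on which, with probability at least $1/256$,*
$$\sup_h\big|\epsilon_{tgt}^{(T+1)}(h)-\tilde\epsilon(h)\big|\ge\Phi_p(\mathcal F,S)/256.$$

*(b) Suppose that $\mathcal L(\cdot,1)+\mathcal L(\cdot,-1)$ is constant, as for the zero-one loss. For every learner with output $\hat h\in\mathcal H$, there is such a sequence on which*
$$\mathbb E\,\epsilon_{tgt}^{(T+1)}(\hat h)-\inf_h\epsilon_{tgt}^{(T+1)}(h)\ge\frac{\Phi_p(\mathcal F-\mathcal F,S)}{160\log(2eN)}.$$

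Now let $\mathcal X$ be arbitrary, possibly infinite-dimensional, and allow all admissible sequences with at most $V\ge V_0$ nodes per snapshot. Then $M\le2(2T+1)V$. By Theorems 1 and 2(a), for any fixed $\delta<1/256$, **the minimax estimation error equals $\sup_S\Phi_p(\mathcal F,S)$ up to a factor $O(\log^3V)$.**

Part (b) is matched up to a factor $O(\log^4V)$. To see this, fix $h_0\in\mathcal H$, apply Theorem 1 to $\mathcal F-f_{h_0}$ with $\delta=1/(2N)$, and output a near-minimizer of the estimate. The failure event is harmless, because the excess error never exceeds $\sqrt N\,\Phi_p(\mathcal F-\mathcal F,S)$ by (6) below.

### 4.2. Ablation Study

Call a learner *label-only* if it builds a predictor $\hat h:\mathcal X\to[-1,1]$ from the labeled pairs and their lags alone. It may know $\mathcal H$, $d$, $p$ and $\Delta$, and $\hat h$ need not belong to $\mathcal H$. This covers empirical risk minimization with any weights or windows computed from that information.

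**Theorem 3.** *Let $p\ge1$, $T\ge2$ and $J=2^{T+8}$. Take $\mathcal X=\{\pm1/T\}^J$, the Euclidean metric $d$, the class $\mathcal H=\{x\mapsto\pm Tx_j:j\le J\}$ and the loss $\mathcal L(u,y)=|u-y|/2$. Let $\Delta=2T^{-1-1/p}$. Give each historical target snapshot one label, each source snapshot $T$ labels, and set $n_0=0$. Over admissible sequences with at most $V=5T(N+1)^2$ nodes per snapshot:*

*(a) the minimizer of $\tilde\epsilon$ has expected excess error $O(T^{-1/3}\log^{10/3}T)$ on every sequence;*

*(b) every label-only learner has expected excess error at least $2/5$ on some sequence.*

This problem satisfies the Lipschitz conditions, and its graphs have polynomially many nodes. Its feature dimension is exponential, which is why it matters that (3) does not depend on dimension.

The gap is caused by drift. If all $P_t$ coincide, the proof of Theorem 2(b) applies with $m=N$, $z_i'=\bar z_i$ and $\lambda_i=0$. It shows that pooled empirical risk minimization is then minimax up to a logarithm, even against learners that see the unlabeled nodes.

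## 5. Related Work

**Learning under drift.** Barve and Long (1996) proved upper and lower bounds of cube-root type for VC classes under total variation drift. Mohri and Muñoz Medina (2012) gave weighted Rademacher bounds, and Awasthi et al. (2023) treated batches. Mazzetto and Upfal (2023a,b) obtained adaptive windows and lower bounds for general drift sequences. Keehan et al. (2025) analyze weighted empirical measures under Wasserstein drift, and Brock and Nagler (2026) prove fast rates for weighted risk minimization under further assumptions. Srikanth and Aggarwal (2026) obtain minimax rates for flow matching under $W_2$ drift. We know of no published characterization that covers every class and every $p$.

**Graphs and unlabeled data.** Wu et al. (2023) introduced the subtree discrepancy used in (1). For static graphs, Tai et al. (2025) study adaptation with dependent nodes, and Park et al. (2026) give transductive bounds through optimal transport. Gradual self-training (Kumar et al., 2020; Wang et al., 2022) also uses unlabeled intermediate domains, with guarantees that deteriorate with the length of the path. Ben-David et al. (2008) studied the limited worst-case value of unlabeled data in the absence of drift.

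**Techniques.** Several of our ingredients are classical. Definition 1 is a truncated form of the power-weighted shortest-path distance (Hwang et al., 2016). Module M1 uses the inf-convolution of McShane (1934), and treats levels separately as in multilevel Monte Carlo (Giles, 2008). Module M2 is chaining in the sense of Dudley (1967), and M3 is the method of Lepski (1990). The fading hypercube perturbation in Theorem 2 follows Barve and Long (1996) and Mazzetto and Upfal (2023b).

## 6. Conclusion

The dynamic increment complexity determines the best achievable generalization bound for dynamic transfer on graphs, up to logarithms. It applies to every class (C1), to every metric and Wasserstein order (C2), and it is matched from below (C3). Attaining it requires the unlabeled nodes in general.

Some limitations remain. We take the domain of a snapshot to be its finite node population. The lower bounds are for binary labels, and they are worst-case over the multiplicities of the representations. The logarithms are not optimized, and we do not claim that the estimator runs in polynomial time.

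## Appendix A. Algorithm Analysis

### A.1. Tools and Lemmas

We use three known facts.

**(F1) Contraction.** For real $\alpha_i$,
$$\mathbb E\sup_f\sum_i\sigma_i\alpha_i\xi_i(f)\le\max_i|\alpha_i|\cdot\mathbb E\sup_f\sum_i\sigma_i\xi_i(f).$$
The same comparison holds for the $L_1$ and $L_2$ norms of $\sup_f|\cdot|$.

**(F2) Sup-norm covers** (Alon et al., 1997; Anthony & Bartlett, 1999, Theorem 12.8). A class $\gamma$-shatters points $o_1,\dots,o_k$ if there are reals $\theta_i$ such that, for every sign vector $\sigma$, some member $g$ has $\sigma_i(g(o_i)-\theta_i)\ge\gamma$ for all $i$. Suppose that a class on $u$ points takes values in an interval of length $b\ge\varepsilon$, and $(\varepsilon/4)$-shatters no more than $k\ge1$ points. Then it has a sup-norm $\varepsilon$-cover of log-cardinality at most $Ck\log^2(eub/\varepsilon)$.

**(F3) Khinchin–Kahane inequality** (Latała & Oleszkiewicz, 1994). In any normed space, $\mathbb E\|\sum_i\sigma_i\xi_i\|^2\le2(\mathbb E\|\sum_i\sigma_i\xi_i\|)^2$.

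**Lemma 4.** *The function $\beta_m(s)$ is continuous and nonincreasing in $s$, and $s\beta_m(s)$ is nondecreasing in $s$. For $m\le m'$,*

$$\min\{1,\sqrt{m/N}\}\le\beta_m\le\beta_{m'}\le\sqrt{m'/m}\,\beta_m,\qquad\sum_tn_t\big(\beta_m(s)-t/s\big)_+^2\le m.\tag{5}$$

*Proof.* Cauchy–Schwarz gives $v(w)\ge N^{-1/2}$. All claims except the last then follow directly from (2).

For the last, put $\beta=\beta_m(s)$, $u_t=(\beta-t/s)_+$, $Z=\sum_t n_tu_t$ and $U=\sum_t n_tu_t^2$. We may assume $Z>0$. The weights $w_t=n_tu_t/Z$ have $a(w)/s=\beta-U/Z$ and $v(w)=\sqrt U/Z$. By (2), $\beta\le\beta-U/Z+\sqrt{mU}/Z$, so $U\le m$. ∎

Write $\Phi=\Phi_p(\mathcal F,S)$. The case $m=1$ of Definition 2 and Lemma 4 give, for any bounded class,

$$\sup_f\|f\|_{[1]}\le\Phi,\qquad\phi/\sqrt N\le\Phi\le\phi,\qquad\|g\|_{[N]}=\operatorname{osc}g.\tag{6}$$

If $\phi=0$, all functions in the class are constant and there is nothing to estimate. We therefore assume $\Phi>0$.

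**Proof of Lemma 1.** One-step chains give $D\le1+(d/\Delta)^p$. Under an optimal $W_p$ coupling of $P_t$ and $P_{t+1}$, we thus have $\mathbb ED\le2$. Hence $|P_tu-P_{t+1}u|\le2\lambda$. Sum over the steps. ∎

**Proof of Lemma 2.** We use the notation of M1, with $\|g\|_{[q]}=1$ and $\omega_j=\omega(s_j)$. By Lemma 4, $\omega$ is continuous and nondecreasing, $\omega(s)/s$ is nonincreasing, and $1\le\omega\le\sqrt N$. The construction therefore stops with $k+1\le\ell$ and $\sup\omega\le2\omega_k$.

For distinct $z,z'$ and any $s\ge1$,

$$|g(z)-g(z')|\le\omega(D(z,z'))\le\omega(s)\max\{1,D(z,z')/s\}.$$

It follows that $0\le g-g^s\le\omega(s)$. It also follows that $g^1=g$, because $D\ge1$ on distinct points. Moreover, $g^s$ is $(\omega(s)/s)$-Lipschitz for $D$ and takes values in $[\min g,\max g]$. Consequently $g=\sum_ju_j$, each $u_j$ is $(2\omega_j/s_j)$-Lipschitz, and $\operatorname{osc}u_j\le3\omega_j$.

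If $\beta_q(s_j)=1$, the error in estimating $P_0u_j$ is at most $\operatorname{osc}u_j\le3$. Otherwise, Lemma 1 and Hoeffding's inequality give, with probability at least $1-2e^{-2q}$,

$$\Big|\sum_tw_t^j\hat P_tu_j-P_0u_j\Big|\le4\omega_j\frac{a(w^j)}{s_j}+3\omega_j\sqrt q\,v(w^j)\le4\omega_j\beta_q(s_j)=4.$$

Sum over the at most $\ell$ levels. ∎

**Proof of Lemma 3.** Map each $f$ to the function $(z,z')\mapsto\beta_m(D(z,z'))(f(z)-f(z'))$ on the fewer than $M^2$ ordered pairs of distinct points. This map turns $\|\cdot\|_{[m]}$ into the sup norm. By (5) and (6), the images are bounded in absolute value by $\sqrt m\,\Phi$.

If the images $2\Phi$-shattered $m$ pairs, the expectation in Definition 2 at these pairs would be at least $2\Phi$, which is impossible. Apply (F2) with $k=m$, $\varepsilon=8\Phi$ and $b=8\sqrt m\,\Phi$. Moving the centers into the class at most doubles the radius. ∎

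### A.2. Proof of Theorem 1

*Known $\Delta$.* By (6) and Lemma 3, $\|f-\pi_kf\|_{[m_k]}\le16\Phi$ for all $0\le k<\ell$. Let $g_k=\pi_kf-\pi_{k-1}f$. Since $m_{k-1}\le m_k\le2m_{k-1}$, (5) gives

$$\|g_k\|_{[m_k\Gamma]}\le\sqrt{2\Gamma}\,\|g_k\|_{[m_{k-1}]}\le32\sqrt{2\Gamma}\,\Phi.$$

As $f$ varies, $g_k$ ranges over at most $\exp(2C_0m_k\Lambda^2)$ functions. These functions depend on $S$, but not on which nodes were drawn. By a union bound, the conclusion of Lemma 2 holds for all of them except with probability

$$\sum_{k=1}^{\ell-1}e^{2C_0m_k\Lambda^2}\cdot2\ell e^{-2m_k\Gamma}\le\delta.$$

Since $m_{\ell-1}=N$, the remainder $f-\pi_{\ell-1}f$ has oscillation at most $16\Phi$ by (6). Its value at $z_*$ is therefore within $16\Phi$ of its mean under $P_0$. Adding the errors gives $|\tilde\epsilon_\Delta(h)-\epsilon_{tgt}^{(T+1)}(h)|\le\Xi\Phi$ for all $h$.

*Unknown $\Delta$.* We may assume $\Delta\le\operatorname{diam}_dS$, because lowering $\Delta$ to the diameter preserves both Assumption 1 and $D$. The function $\Phi(\cdot)$ is continuous, so $\Delta_j$ exists whenever its defining set is nonempty.

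Let $j^*$ be the largest $j$ with $\Phi(\Delta)\le2^{-j}\phi$. By (6), $0\le j^*<\ell$. For each $j\le j^*$ we have $\Delta_j\ge\Delta$, so Assumption 1 holds with $\Delta_j$. With probability at least $1-\delta$, the intervals $I_0(h),\dots,I_{j^*}(h)$ therefore contain the true error for every $h$.

On this event $\tilde\epsilon(h)\in I_{j^*}(h)$, so its error is at most $2\Xi2^{-j^*}\phi\le4\Xi\Phi(\Delta)$. Finally, $\Xi\le C\ell^2(\Lambda+\sqrt{\log(1/\delta)})$, also after $\delta$ is replaced by $\delta/\ell$. The argument used no property of $\mathcal F$ other than boundedness. ∎

### A.3. Proof of Corollary 1

Split the sum in Definition 2 by family. Fix a family $E_j$ and weights $w$. By (2), we can write $\beta_m(D)=\beta'+\beta''$ with $0\le\beta'\le a(w)/D$ and $0\le\beta''\le\sqrt m\,v(w)$. The terms with $\beta'$ contribute at most $A_ja(w)$. By (F1), the terms with $\beta''$ contribute at most $B_jv(w)$. Minimizing over $w$ separately for each family proves the first claim.

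Uniform weights on the lags $1,\dots,k$, with $k\le T$, give $\psi(A,B)\le Ak+B/\sqrt{kn_{tgt}}$. The choice $k=\min\{T,\lceil(B^2/(A^2n_{tgt}))^{1/3}\rceil\}$ yields the first bound in (4); the cases $A=0$ or $B=0$ follow by continuity. Uniform weights on the source snapshots yield the second bound.

Under the Lipschitz conditions, $f_h$ is $\rho\sqrt{R^2+1}$-Lipschitz for $d$. Since $d\le\Delta D$, we may take $A=\tilde W_p$.

Let $G_h=\sum_i\sigma_i(f_h(z_i)-f_h(z_i'))$. Each $f_h(x,y)$ is a $\rho$-Lipschitz function of $h(x)$, so Talagrand's contraction lemma gives $\mathbb E\sup_hG_h\le2\rho B\sqrt m$. Also $|f_h|\le\rho$, so $\mathbb E|G_{h_0}|\le2\rho\sqrt m$ for any fixed $h_0$. By symmetry of the signs,
$$\mathbb E\sup_h|G_h|\le\mathbb E|G_{h_0}|+2\,\mathbb E\sup_hG_h\le B_*\sqrt m.\qquad∎$$

### A.4. Proof of Theorem 2

Take $m$ and pairs $(z_i,z_i')$ attaining the maximum in Definition 2. Use the class $\mathcal F$ for part (a) and $\mathcal F-\mathcal F$ for part (b). Put $s_i=D(z_i,z_i')$ and $b_i=\beta_m(s_i)$. Let $c\le1/4$ be the reciprocal of an integer, to be chosen later.

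*Step 1: fading amplitudes.* Let $Q=2(2T+1)N$, and define

$$\lambda_i=\frac{\lfloor Q/s_i\rfloor}Q,\qquad b_i'=\frac{\lceil Qb_i/2\rceil}Q,\qquad u_{t,i}=(b_i'-t\lambda_i)_+.$$

Since $b_i\ge1/N$, we have $b_i/2\le b_i'\le b_i-2T/Q$. Since $\lambda_i\ge1/s_i-1/Q$, it follows that $u_{t,i}\le(b_i-t/s_i)_+$ for $t\le 2T$. By (5),

$$\sum_tn_tu_{t,i}^2\le m.\tag{7}$$

*Step 2: the snapshots.* Fix an optimal chain from $z_i$ to $z_i'$. It has $L_i\le s_i$ steps, and the $p$-th powers of their lengths sum to at most $s_i\Delta^p$.

Define a probability measure $\nu_i$ as follows. For each interior point $z$ of the chain, put mass $\lambda_i/2$ on $z$ and mass $\lambda_i/2$ on $\bar z$. This uses total mass $(L_i-1)\lambda_i\le1$. Divide the rest equally between $z_i$ and $\bar z_i$. Masses at coinciding points are added.

For $\sigma\in\{\pm1\}^m$, put $\theta_{t,i}=c\sigma_iu_{t,i}$ and

$$P_t^\sigma=\frac1m\sum_{i=1}^m\Big[\frac{\nu_i}2+\frac{1+\theta_{t,i}}8\big(\delta_{z_i}+\delta_{\bar z_i'}\big)+\frac{1-\theta_{t,i}}8\big(\delta_{z_i'}+\delta_{\bar z_i}\big)\Big].$$

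All masses are multiples of $c/(8mQ)$. Thus $P^\sigma_t$ is the node distribution of a snapshot with $8mQ/c\le48TN^2/c$ nodes. Its $x$-marginal does not depend on $\sigma$, so the unlabeled nodes reveal nothing about $\sigma$.

*Step 3: admissibility.* Between consecutive lags, bracket $i$ transfers some mass $\kappa\le c\lambda_i/8$ between the two ends of its chain. It transfers the same mass between the ends of the flipped chain.

Realize each transfer by moving mass $\kappa$ across every step of the chain simultaneously. Each interior point holds mass $\lambda_i/4\ge\kappa$, and it receives as much as it sends. The total $p$-th power cost is at most $2\kappa s_i\Delta^p\le\Delta^p$. Averaging over $i$ gives $W_p(P_t^\sigma,P_{t+1}^\sigma)\le\Delta$.

Since $f(\bar z)=-f(z)$, we also have

$$P_0^\sigma f=\frac c4\sum_i\sigma_i\xi_i(f),\qquad\xi_i(f)=\frac{b_i'}m\big(f(z_i)-f(z_i')\big).\tag{8}$$

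*Step 4: the posterior.* Let $\sigma$ be uniform. We give the procedure extra information: for each draw, we reveal the bracket and which of its three terms produced it. Say that a draw has *type* $i$ if it comes from the second or third term of bracket $i$, and give it the sign $\zeta=+1$ or $\zeta=-1$ respectively. A draw at lag $t$ has type $i$ with probability $1/(2m)$, and its sign then has mean $\theta_{t,i}$.

The posterior of $\sigma$ is a product measure with means $\mu_i=\tanh H_i$, where

$$H_i=\sum_{\text{draws of type }i}\zeta\operatorname{artanh}(cu_{t,i})$$

and $t$ is the lag of the draw. The conditional law of $(\sigma_iH_i)_i$ given $\sigma$ is the same for every $\sigma$. Hence this vector is independent of $\sigma$.

Given $\sigma$, $H_i$ is a sum of independent terms, one for each of the $N$ draws. Since $\operatorname{artanh}\theta\le2\theta$ on $[0,1/4]$, each term is bounded by $2c$. By (7), their second moments sum to at most $2c^2$, and $|\mathbb E[H_i\mid\sigma]|\le c^2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{\pm H_i/(2c)}\le e$. Therefore

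$$\mathbb E|\mu_i|\le\sqrt2\,c+c^2,\qquad\mathbb E\max_i|\mu_i|\le2c\log(2em).\tag{9}$$

*Step 5: part (a).* Take $c=1/4$, so that snapshots have at most $V_0$ nodes. Let $\|\cdot\|$ be the sup norm over $\mathcal F$, and put $r=\mathbb E\|\sum_i\sigma_i\xi_i\|$. By (F1), $r\ge\Phi/2$.

Draw $\sigma'$ independently from the posterior. Let $\tau_i=\mathbf 1\{\sigma_i\ne\sigma_i'\}$ and $Y=\|\sum_i\sigma_i\tau_i\xi_i\|$. Given $\sigma$ and the data, the $\tau_i$ are independent with means $(1-\tanh(\sigma_iH_i))/2$. Thus $\tau$ is independent of $\sigma$, and $\mathbb E\tau_i\ge1/4$ by (9).

Jensen's inequality and (F1) give $\mathbb EY\ge r/4$. Facts (F1) and (F3) give $\mathbb EY^2\le2r^2$. By the Paley–Zygmund inequality, $Y\ge r/8$ with probability at least $1/128$.

On that event, (8) shows that the error functions under $\sigma$ and $\sigma'$ differ in sup norm by $cY/2\ge\Phi/128$. The estimate is then at distance at least $\Phi/256$ from one of them. The pairs $(\tilde\epsilon,\sigma)$ and $(\tilde\epsilon,\sigma')$ have the same law. So the estimate errs by at least $\Phi/256$ with probability at least $1/256$ under the prior, and hence for some fixed $\sigma$.

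*Step 6: part (b).* Take $1/c=\lceil4\log(2eN)\rceil\le5\log(2eN)$. Snapshots again have at most $V_0$ nodes, and (9) gives $\mathbb E\max_i|\mu_i|\le1/2$. Put

$$r^\circ=\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_i\xi_i(f)=\frac12\,\mathbb E\sup_{g\in\mathcal F-\mathcal F}\Big|\sum_i\sigma_i\xi_i(g)\Big|\ge\frac14\Phi_p(\mathcal F-\mathcal F,S).$$

By (8), $\mathbb E\inf_hP_0^\sigma f_h=-cr^\circ/4$. For the learner, condition on the data. Then use $\mu_i=\sigma_i\tanh(\sigma_iH_i)$, the independence from Step 4, and (F1):

$$\mathbb EP_0^\sigma f_{\hat h}=\frac c4\,\mathbb E\sum_i\mu_i\xi_i(f_{\hat h})\ge-\frac c4\,\mathbb E\sup_f\sum_i(-\mu_i)\xi_i(f)\ge-\frac{cr^\circ}8.$$

By the assumption on the loss, $e_h$ is the same constant for all $h$. The expected excess error is therefore at least $cr^\circ/8\ge\Phi_p(\mathcal F-\mathcal F,S)/(160\log(2eN))$ under the prior, and hence for some fixed $\sigma$. ∎

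### A.5. Proof of Theorem 3

*Part (a).* Here $N=T+T^2$ and $f_h=-yh(x)/2$, so all increments are at most $1$ in absolute value. Distinct points have $Td/2\ge1$. A step of length $d$ therefore costs $T(Td/2)^p\ge T^2d/2$ in Definition 1. By the triangle inequality, $D\ge T^2d/2$. We apply Corollary 1 with two families.

Pairs with $d<2$ have equal labels and differ in fewer than $T^2$ coordinates. They satisfy $D\ge T$, so $A_1=1/T$. On any $m\le N$ such pairs, at most $NT^2$ coordinates have a nonzero increment. The maximal inequality for finitely many Rademacher sums gives $B_1=\sqrt{2\log(2NT^2)}$.

Pairs with $d\ge2$ satisfy $D\ge T^2$. For them we take $A_2=T^{-2}$ and $B_2=\sqrt{2\log(2J)}=O(\sqrt T)$.

Use the first bound in (4) for the first family and the second bound for the second. For every $S$,

$$\Phi_p(\mathcal F,S)\le\frac1T+2\Big(\frac{B_1^2}T\Big)^{1/3}+\frac{B_1}{\sqrt T}+\frac2T+\frac{B_2}T=O\Big(\Big(\frac{\log T}T\Big)^{1/3}\Big).$$

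Both $\ell$ and $\Lambda$ are $O(\log T)$. The excess error of the minimizer is at most twice the uniform estimation error, and at most $1$. Theorem 1 with $\delta=1/T$ gives the claim.

*Part (b).* Give $V$ nodes independent uniform features in $\mathcal X$ and independent uniform labels. Divide them into equal groups numbered $1,\dots,T$, and choose a coordinate $j$ uniformly at random. At lag $t$, overwrite coordinate $j$ by $y/T$ at all nodes whose group number exceeds $t$.

Consecutive snapshots differ on at most a $1/T$ fraction of the nodes, and each such node moves by at most $2/T$. The sequence is therefore admissible. At lag $0$ all nodes are overwritten, so the hypothesis $x\mapsto Tx_j$ has zero error.

Draw a uniform test node at lag $0$. This node and the $N$ labeled nodes are all distinct with probability at least $1-(N+1)^2/(2V)\ge0.9$. Condition on their indices, and suppose that they are distinct.

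Let $k\le T$ be the number of labeled draws that were overwritten. Let $A$ be the set of coordinates equal to $y/T$ on all $k$ of these draws. Given the labeled data, $j$ is uniform on $A$. Moreover, $|A|-1$ is binomial with parameters $J-1$ and $2^{-k}$. Hence $\mathbb E|A|^{-1}\le2^k/J\le2^{-8}$.

The test representation $x$ is uniform on $\mathcal X$ and independent of $j$ and the labeled data. Its label is $Tx_j$. The functions $x\mapsto Tx_i$ are orthonormal and $|\hat h|\le1$, so Cauchy–Schwarz and Bessel's inequality give

$$\mathbb E\big[y\hat h(x)\big]=\mathbb E\Big[\frac1{|A|}\sum_{i\in A}\mathbb E_x\big[Tx_i\,\hat h(x)\big]\Big]\le\mathbb E|A|^{-1/2}\le\frac1{16}.$$

The loss equals $(1-y\hat h(x))/2$. The expected error is thus at least $0.9\cdot\frac{15}{32}>\frac25$ on average over the construction, and hence for some fixed admissible sequence. ∎
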